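# Excluding M Assignments from the Marginal Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Fromer and Globerson showed that a single inequality removes one assignment from the marginal polytope of a tree, and asked what is needed to remove $M$ assignments. We answer this question for every junction tree and every set of $M$ assignments. The answer is one explicit family of inequalities in the original variables, indexed by weights on the excluded assignments that satisfy an exchange condition. The number of inequalities needed is bounded in terms of $M$ alone, whatever the number of variables, the number of states or the tree-width. We also determine its worst case: it is $1, 3, 7$ for $M=1,2,3$, and in general it is the $M$-th Bell number up to a factor $e^{O(M/\log M)}$. For chains it drops to $2^{\Theta(M)}$.

---

Linear programming (LP) is a standard route to the most probable (MAP) assignment of a graphical model. To reach the next assignment in the ranking by the same route, one has to optimize over the convex hull of the assignments not yet found. Fromer and Globerson [11] described this polytope when one assignment is excluded and the model is a tree or a junction tree: it is the marginal polytope cut by one inequality. They observed that imposing their inequality once for each of $M$ assignments is not enough, and left the general description open. The message passing method of Batra [3] works with this relaxation, and so is not guaranteed to be tight beyond the second best assignment, even on trees.

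The $M$ best assignments can be computed without such a description, by partitioning the search space [14, 15]. In polyhedral terms, Angulo, Ahmed, Dey and Kaibel [2] showed that deleting $M$ vertices from a 0/1 polytope in dimension $d$ increases the size of an extended formulation by a factor $O(dM)$. This uses auxiliary variables. In the original variables, they showed that groups of vertices with no polytope edge between them can be deleted independently, which leaves the case of adjacent vertices open. More is known for the cube, which is the marginal polytope of binary variables without interactions. Cornuéjols and Lee [4] studied deleted sets with restricted adjacency structure. Recently, Angulo [1] showed that for fixed $M$ the number of facets remains linear in the dimension of the cube, with constants depending on $M$.

Here we give a complete description in the original variables, for all junction trees and with no condition on the excluded assignments. We first extend the inequality of [11] from an assignment to a weighted set of assignments, and identify the weights that should be used. Next we count the inequalities that are needed, with upper and lower bounds whose $M$-th roots are asymptotically equal. Finally, we treat chains and lists of at most three assignments.

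## 1 The exclusion problem and its LP formulation

Let $x=(x_i)_{i\in V}$ be $n$ variables with finite domains, and let $\mathcal X$ be the set of all assignments. A *junction tree* $\mathcal T$ is a tree whose nodes are sets $C\subseteq V$, called cliques, such that the cliques containing any given $i\in V$ form a nonempty subtree. An edge $e=CC'$ has the *separator* $S_e=C\cap C'$, which may be empty. Deleting $e$ splits the cliques into two groups. Their unions $A$ and $A'$ are the *sides* of $e$, and satisfy $A\cup A'=V$ and $A\cap A'=S_e$. For a pairwise model on a tree graph $G$, the cliques are the edges of $G$, and a node of degree $d_i$ is a separator $d_i-1$ times.

Let $v(x)$ be the vector of clique marginals of the point mass at $x$. The marginal polytope is $\mathcal M(\mathcal T)=\operatorname{conv}\{v(x):x\in\mathcal X\}$.

We call a function $g(x)=\sum_C\theta_C(x_C)$ *decomposable*, and write $\mu\cdot g=\sum_C\sum_{x_C}\mu_C(x_C)\theta_C(x_C)$. This is the expectation of $g$ under any distribution with marginals $\mu$. Since constants are decomposable, every linear inequality on $\mathcal M(\mathcal T)$ can be written as $\mu\cdot g\le0$.

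**Definition 1.** *For $Z\subsetneq\mathcal X$, the $Z$-excluding marginal polytope is*
$$\hat{\mathcal M}(\mathcal T,Z)=\operatorname{conv}\{v(x):x\notin Z\}.$$

Thus $\mu\in\hat{\mathcal M}(\mathcal T,Z)$ exactly when some distribution $p$ with $p(Z)=0$ has marginals $\mu$. If $Z$ consists of the $M$ best assignments of a decomposable $f$, then maximizing $\mu\cdot f$ over this polytope gives the next one.

## 2 An LP formulation for M excluded assignments

For $h:\mathcal X\to\mathbb R$ and $A\subseteq V$, the *max-marginal* is $h^A(x)=\max\{h(y):y_A=x_A\}$. It depends only on $x_A$. We use it to turn an arbitrary function into a decomposable one:
$$\Phi h=\sum_C h^C-\sum_e h^{S_e}.\tag{1}$$
A *weight* is a function $w:\mathcal X\to[0,\infty)$. Its *support* is the set where it is positive.

**Definition 2.** *For a weight $w$, let*
$$I(\mu,w)=\mu\cdot\Phi w=\sum_C\sum_{x_C}w^C(x_C)\,\mu_C(x_C)-\sum_e\sum_{x_{S_e}}w^{S_e}(x_{S_e})\,\mu_{S_e}(x_{S_e}).\tag{2}$$

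When $w$ is supported in $Z$, each coefficient is simply the largest weight of an excluded assignment having the given local configuration, or zero if there is none. When $w$ is the indicator of one assignment, Eq. 2 is the functional of [11].

Not every weight gives a valid inequality. Take two binary variables with no edge, and let $w$ be the indicator of $Z=\{00,11\}$. Then $I(\mu,w)=1$ for all $\mu$. The obstruction is that pieces of excluded assignments can be recombined into permitted ones.

If $x$ and $y$ agree on the separator of an edge with sides $A,A'$, their *crossover* at that edge is the pair $x'=(x_A,y_{A'})$, $y'=(y_A,x_{A'})$. It is *trivial* if $\{x',y'\}=\{x,y\}$. Otherwise the four assignments are distinct.

**Definition 3.** *A weight $w$ is **admissible** if it satisfies the exchange inequality*
$$w(x)+w(y)\le w(x')+w(y')\tag{3}$$
*for all $x,y$ in its support and every crossover $x',y'$ of $x,y$.*

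Only finitely many admissible weights will be needed, namely those that are determined by their ties and their tight exchange inequalities.

**Definition 4.** *Let $w\ne0$ be admissible with support $U$. Let $L(w)$ be the space of functions $u$ that vanish outside $U$ and satisfy, for all $x,y\in U$:*

- *$u(x)=u(y)$ whenever $w(x)=w(y)$;*
- *$u(x)+u(y)=u(x')+u(y')$ for every crossover at which Eq. 3 is an equality for $w$.*

*We call $w$ **rigid** if $L(w)$ contains only the multiples of $w$.*

We can now state the main theorem.

**Theorem 1.** *For every junction tree $\mathcal T$ and every set $Z\subsetneq\mathcal X$ of $M\ge1$ assignments,*
$$\hat{\mathcal M}(\mathcal T,Z)=\{\mu\in\mathcal M(\mathcal T)\mid I(\mu,w)\le0\ \text{ for all admissible } w \text{ supported in } Z\}.\tag{4}$$
*It suffices to use rigid weights, and each of these can be scaled to have integer values at most $2^{M-1}$. Moreover, for every $\mu\in\mathcal M(\mathcal T)$,*
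$$\min\{p(Z): p\text{ has marginals }\mu\}=\max\{I(\mu,w): w\text{ admissible},\ w\le \mathbf 1_Z\}.\tag{5}$$

The proof is in Appendix A. Its main step shows that a valid inequality $\mu\cdot g\le0$ can only become stronger if we discard the negative values of $g$ and rebuild the function using Eq. 1. For the cube, this is the classical coefficient reduction of 0/1 programming [5]. The second step shows that the positive parts of decomposable functions are exactly the admissible weights.

For $M=1$ there is one nonzero weight up to scale, and we recover Theorem 1 of [11] together with its forest and junction tree versions. Eq. 5 extends the formula for the least probability of one assignment that underlies their proof.

The inequalities can be generated as cutting planes. The proof shows that a maximizer in Eq. 5 is the positive part of an optimal solution of the LP $\max\{\mu\cdot g: g\text{ decomposable},\ g\le\mathbf 1_Z\}$. If this LP has a violated constraint, one is found in $Z$ or among the $M+1$ best assignments of $g$, which are computable in polynomial time [14, 15]. The ellipsoid method [12] therefore finds the maximizer in time polynomial in $M$ and the encoding size of $\mathcal T$ and $\mu$.

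## 3 The number of inequalities for general junction trees

Let $N(\mathcal T,Z)$ be the least number of linear inequalities, of any form, that must be added to $\mathcal M(\mathcal T)$ to obtain $\hat{\mathcal M}(\mathcal T,Z)$. Let $F(M)$ be its maximum over all junction trees, all finite domains and all $Z$ of size $M$. By Theorem 1, $F(M)$ is finite. No such bound holds for general polytopes, where deleting one vertex can create exponentially many facets [2, Proposition 5].

Recall that the Bell number $B_M$ counts the partitions of an $M$-element set, and that $B_M^{1/M}\sim M/(e\ln M)$ [8].

**Theorem 2.** *As $M\to\infty$,*
$$\ln F(M)=\ln B_M+O(M/\ln M),\qquad\text{and hence}\qquad F(M)^{1/M}\sim\frac{M}{e\ln M}.\tag{6}$$
*The lower bound holds already for pairwise models on tree graphs, with $Z$ the set of the $M$ best assignments of the model.*

The proof is in Appendix B. Partitions enter because a rigid weight partitions $Z$ into level sets. We show that a partition with $k$ positive levels carries at most $8^k$ rigid weights up to scale, and most partitions have $O(M/\ln M)$ levels. For the lower bound, we build a tree on which crossovers perform additions and ties copy values.

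The same construction shows that integer weights as large as $2^{\lfloor (M-1)/3\rfloor}$ can be necessary. The exponential range of the weights in Theorem 1 is therefore unavoidable.

## 4 From general trees to chains and short lists

The trees in the lower bound of Theorem 2 have many leaves. The next result, proved in Appendix C, shows that they must.

**Theorem 3.** *If $\mathcal T$ has $\ell\ge2$ leaves and $|Z|=M$, then $N(\mathcal T,Z)\le(1+2\cdot4^{\ell})^M$. In particular, $33^M$ inequalities suffice when $\mathcal T$ is a path. Conversely, for every $M$ there are a chain of four variables and a set $Z$ of size $M$ that require at least $2^M-1$ inequalities.*

Paths cover hidden Markov models of any order. They also cover the $n$-cube, which therefore has at most $2n+33^M$ facets after any $M$ vertices are deleted.

For short lists we can write down all the inequalities.

**Corollary 1.** *Let $|Z|\le3$. Then $\hat{\mathcal M}(\mathcal T,Z)$ is obtained by adding $I(\mu,w)\le0$ to $\mathcal M(\mathcal T)$ for the following weights:*

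- *$w=\mathbf 1_U$, for each nonempty $U\subseteq Z$ in which no pair has a nontrivial crossover;*
- *$w(x)=w(y)=1$ and $w(z)=2$, where $Z=\{x,y,z\}$, provided that $z$ belongs to a nontrivial crossover of $x,y$ and that this weight is admissible.*

*Consequently $F(1)=1$, $F(2)=3$ and $F(3)=7$.*

*Proof.* Let $w$ be rigid with support $U\subseteq Z$. If all crossovers of pairs in $U$ are trivial, then $L(w)$ is defined by ties alone, so $w$ is constant on $U$.

Otherwise some $x,y\in U$ have a nontrivial crossover. By Eq. 3, every such crossover contains a third element $z$ of $U$, and $w(x)+w(y)\le w(z)$. Hence $z$ is tied with neither $x$ nor $y$, and by Eq. 3 it has no nontrivial crossover with either. Rigidity requires two independent equations, which can only be $w(x)=w(y)$ and $w(x)+w(y)=w(z)$.

Each nonempty $U$ thus supports at most one rigid weight up to scale. The matching lower bounds follow from Theorem 3. $\square$

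For example, the LP for the third best assignment on a tree graph excludes two assignments $z,z'$. Beyond the two inequalities of [11], it needs at most one more:
$$\sum_i(1-d_i)\,\mu_i(\{z_i,z'_i\})+\sum_{ij\in E}\mu_{ij}(\{(z_i,z_j),(z'_i,z'_j)\})\le0.$$
This inequality is added when $z$ and $z'$ have no nontrivial crossover.

## 5 Conclusion

We have described the polytope that excludes any $M$ assignments from a junction tree model. Every inequality it needs is built from max-marginals of a weight on the excluded set. Their number is controlled by $M$ alone and, in the worst case, grows like the Bell numbers. On a graph with cycles, every spanning tree supplies valid inequalities of this form, extending those used in [3, 11]. We have not studied their practical effect.

Two counting questions remain. For chains, the base of the exponential lies between $2$ and $33$. Also, our lower bounds use variables with $M$ states, and we do not know the worst case for binary pairwise trees.

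## A Proof of Theorem 1

Write $t^+=\max(t,0)$. We start from the known representation of a decomposable function by its max-marginals [7, 17], and include its short proof.

**Lemma 1.** *If $g$ is decomposable, then $\Phi g=g$, and for every edge with sides $A,A'$ and separator $S$,*
$$g=g^A+g^{A'}-g^S.\tag{7}$$

*Proof.* Group the potentials by side, so that $g=g_1(x_A)+g_2(x_{A'})$. Then $g^A=g_1+g_2^S$, $g^{A'}=g_1^S+g_2$ and $g^S=g_1^S+g_2^S$, which gives Eq. 7.

The identity $\Phi g=g$ is clear for one clique. Otherwise take the edge at a leaf clique $A'$. The function $g^A=g_1+g_2^S$ is decomposable on the remaining tree, and has the same max-marginals as $g$ on subsets of $A$. Induction and Eq. 7 complete the proof. $\square$

**Lemma 2.** *If $g$ is decomposable and $w=g^+$, then $g\le\Phi w\le w$. In particular, $\Phi w=w$ on the support of $w$, and $\Phi w\le0$ elsewhere.*

*Proof.* Root $\mathcal T$ at any clique $R$, and let $S(C)$ be the separator between $C$ and its parent. For every function $h$,
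$$\Phi h=h^R-\sum_{C\ne R}\big(h^{S(C)}-h^C\big),\tag{8}$$
and each term in parentheses is nonnegative.

We have $w^A=(g^A)^+$ for all $A$. The map $t\mapsto t^+$ is nondecreasing and 1-Lipschitz, so $w^{S(C)}-w^C\le g^{S(C)}-g^C$. Also $w^R\ge g^R$. Eq. 8 and Lemma 1 now give $\Phi w\ge\Phi g=g$.

For the other inequality, fix $x$. If $g^C(x)>0$ for every clique $C$, the same holds for every separator, so $\Phi w(x)=\Phi g(x)=g(x)\le w(x)$. Otherwise choose the root so that $w^R(x)=0$. Eq. 8 then gives $\Phi w(x)\le0\le w(x)$. $\square$

**Lemma 3.** *A weight $w$ is admissible if and only if $w=g^+$ for some decomposable $g$.*

*Proof.* Every decomposable $g$ satisfies
$$g(x)+g(y)=g(x')+g(y')\tag{9}$$
at every crossover. If $w=g^+$ and $x,y$ are in its support, the left side equals $w(x)+w(y)$ and the right side is at most $w(x')+w(y')$.

Conversely, let $w$ be admissible. We first show that at every edge
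$$w=\big(w^A+w^{A'}-w^S\big)^+.\tag{10}$$
Fix $x_S$, and view $w$ as a matrix with rows $a=x_{A\setminus S}$ and columns $b=x_{A'\setminus S}$. Let $r(a)$ and $c(b)$ be the row and column maxima, and let $m=w(a^*,b^*)$ be the largest entry.

- If $w(a,b)>0$, Eq. 3 gives $w(a,b)+m\le w(a,b^*)+w(a^*,b)\le r(a)+c(b)$.
- If $r(a)+c(b)-m>0$, then $r(a)=w(a,b')$ and $c(b)=w(a',b)$ are positive entries, for some $a',b'$. Eq. 3 gives $r(a)+c(b)\le w(a,b)+w(a',b')\le w(a,b)+m$.

The first case proves "$\le$" in Eq. 10, and the second proves "$\ge$".

We now use induction on the number of cliques. With one clique, take $g=w$. Otherwise take the edge at a leaf clique $A'$.

The weight $w^A$ is admissible on the remaining tree. To see this, take two assignments of $A$ in its support that agree on a separator of that tree. Extend them to $x,y\in\mathcal X$ with $w(x)=w^A(x)$ and $w(y)=w^A(y)$. The crossover $x',y'$ at the same edge of $\mathcal T$ restricts to the crossover in the remaining tree, and
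$$w^A(x)+w^A(y)\le w(x')+w(y')\le w^A(x')+w^A(y').$$

By induction, $w^A=\tilde g^+$ with $\tilde g$ decomposable. The function $\delta=w^S-w^{A'}$ is nonnegative and depends only on the leaf clique. By Eq. 10, $w=(\tilde g^+-\delta)^+=(\tilde g-\delta)^+$, and $\tilde g-\delta$ is decomposable. $\square$

For nonempty $U\subseteq\mathcal X$, let $K_U$ be the cone of weights that vanish outside $U$ and satisfy Eq. 3 for all crossovers of all pairs $x,y\in U$. We regard it as a polyhedral cone in $\mathbb R^U_{\ge0}$. Every member of $K_U$ is admissible, and every admissible weight with support exactly $U$ belongs to $K_U$.

**Lemma 4.** *If $w\neq 0$ is admissible with support $U$, then $\Phi w$ is a sum of functions $\Phi u$, with each $u$ rigid and supported in $U$.*

*Proof.* We use induction on $|U|$. Let
$$Q=\{u\in K_U: u(x)\le u(y)\text{ whenever }x,y\in U\text{ and }w(x)\le w(y)\}.$$
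In any nonempty set of assignments, a maximizer of $w$ also maximizes every $u\in Q$. Hence all max-marginals, and therefore $\Phi$, are linear on $Q$.

The cone $Q$ is pointed and contains $w$. So $w=\sum_j u_j$, where each $u_j$ spans an extreme ray of $Q$, and $\Phi w=\sum_j\Phi u_j$. If $u_j$ has smaller support than $w$, apply the induction hypothesis to it. Otherwise no nonnegativity constraint is tight at $u_j$. Its tight constraints are then among the equations defining $L(u_j)$, and they have a one-dimensional solution space. So $u_j$ is rigid. $\square$

**Completing the proof.** Let $\mu\in\mathcal M(\mathcal T)$. The left side of Eq. 5 is the LP $\min\{p(Z):p\ge0,\ \sum_xp(x)v(x)=\mu\}$. By duality it equals
$$\max\{\mu\cdot g: g\text{ decomposable},\ g\le\mathbf 1_Z\}.$$
If $g$ is feasible here, then $w=g^+\le\mathbf 1_Z$ is admissible by Lemma 3, and $I(\mu,w)\ge\mu\cdot g$ by Lemma 2. Conversely, if $w\le\mathbf 1_Z$ is admissible, the same lemmas give $\Phi w\le w$, so $\Phi w$ is feasible. This proves Eq. 5.

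Eq. 4 follows, since admissibility and the sign of $I(\mu,w)$ are unchanged by positive scaling of $w$. By Lemma 4, rigid weights suffice.

Finally, a rigid weight with support $U$ spans the kernel of a $(|U|-1)\times|U|$ matrix of full row rank. Each row has at most four nonzero entries, all $\pm1$, and so has Euclidean norm at most $2$. The kernel is spanned by the vector of signed maximal minors. By Hadamard's inequality these are integers of absolute value at most $2^{|U|-1}$. $\square$

## B Proof of Theorem 2

### B.1 Two estimates for Bell numbers

Let $\left\{{m\atop k}\right\}$ be the number of partitions of an $m$-set into $k$ blocks. We use the generalized Dobiński formula (see [16]):
$$T_m(\lambda):=\sum_k\left\{{m\atop k}\right\}\lambda^k=e^{-\lambda}\sum_{j\ge1}\frac{\lambda^jj^m}{j!}\quad(m\ge1),\qquad B_m=T_m(1).$$
Put $J_m=\lceil2m/\ln m\rceil$. For $\lambda\in\{1,8\}$ and $j\ge J_m$, the ratio of term $j+1$ to term $j$ is at most $8e^{m/j}/j\le8\sqrt m/J_m$. This is at most $1/2$ for large $m$. The series is then at most twice the sum of its first $J_m$ terms. Hence, for large $m$,
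$$T_m(8)\le8^{J_m}B_m,\qquad\qquad\max_{1\le k\le J_m}\frac{k^m}{k!}\ge\frac{B_m}{J_m}.\tag{11}$$

### B.2 The upper bound

The next lemma uses a standard volume argument, as in [9, 10].

**Lemma 5.** *Let $K\subseteq\mathbb R^k$ be defined by $t\ge0$ and by inequalities $a\cdot t\le0$ with $a\in\mathbb Z^k$ and $\|a\|_1\le4$. Then $K$ has at most $8^k$ extreme rays.*

*Proof.* On each extreme ray, the point with largest coordinate $1$ is a vertex of $K\cap[0,1]^k$. At each such vertex, choose $k$ linearly independent outer normals among the tight constraints of this polytope. Together with the origin, they span an integer simplex of volume at least $1/k!$, contained in the normal cone of the vertex.

Distinct vertices have normal cones with disjoint interiors. All the simplices lie in the $\ell_1$ ball of radius $4$, whose volume is $8^k/k!$. $\square$

A rigid weight supported in $Z$, with $k$ distinct positive values, defines a partition of $Z\cup\{*\}$ into $k+1$ blocks. These are its positive level sets, and one block containing $*$ and the elements of weight zero.

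Fix this partition, and with it the support $U$. The members of $K_U$ that are constant on each block form a cone in $\mathbb R^k$ of the kind in Lemma 5. By Definition 4, each rigid weight with this partition spans an extreme ray of that cone. Theorem 1, Eq. 11 and the bound $B_{M+1}\le(M+1)B_M$ give, for large $M$,
$$F(M)\le\sum_{k=1}^M\left\{{M+1\atop k+1}\right\}8^k\le T_{M+1}(8)\le8^{J_{M+1}}(M+1)B_M=B_M\,e^{O(M/\ln M)}.$$

### B.3 A criterion for necessity

Let $w\ne0$ be admissible and supported in $Z$, and let $\mathcal O(w)=\{x\notin Z:\Phi w(x)=0\}$. Call $w$ *forced* if every decomposable function that vanishes on $\mathcal O(w)$ agrees on $Z$ with a multiple of $w$.

**Lemma 6.** *Suppose that adding finitely many inequalities $\mu\cdot h_j\le0$ to $\mathcal M(\mathcal T)$ gives $\hat{\mathcal M}(\mathcal T,Z)$. If $w$ is forced, then some $h_j$ agrees on $Z$ with a positive multiple of $w$. Hence $N(\mathcal T,Z)$ is at least the size of any family of pairwise non-proportional forced weights.*

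*Proof.* Maximize the expectation of $\Phi w$ over distributions under which every $h_j$ has nonpositive expectation. This LP is feasible because $Z\neq\mathcal X$, and its value is at most zero by Theorem 1. Duality gives $\lambda_j\ge0$ with $\Phi w\le\sum_j\lambda_jh_j$ on $\mathcal X$.

Every $h_j$ is nonpositive outside $Z$. Thus each $h_j$ with $\lambda_j>0$ vanishes on $\mathcal O(w)$, and so agrees on $Z$ with a multiple of $w$. Since $\Phi w>0$ on the support of $w$, one of these multiples is positive. $\square$

### B.4 The lower bound

**The tree.** Fix $k\ge1$ with $r=M-3k+2\ge0$. Take a set $\Lambda$ of $M$ labels:
$$c_0,\qquad a_j,b_j,c_j\ \ (1\le j<k),\qquad d_1,\dots,d_r.$$
Start with a path $x_1-x_2-x_3$ of variables with domain $\Lambda$. For each $s\in\{1,3\}$ and each two-element set $P\subseteq\Lambda$, attach a path $x_s-\eta_{s,P}-\eta'_{s,P}$ with two new binary variables. Call the resulting tree $G$, and let $\mathcal T$ be a junction tree whose cliques are the edges of $G$.

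An assignment is *regular* if $\eta_{s,P}=\mathbf 1[x_s\in P]$ and $\eta'_{s,P}=0$ for all $s,P$. We identify a regular assignment with its triple $(x_1,x_2,x_3)$. The set $Z$ has one regular assignment for each label:
$$z^{a_j}=(a_j,c_j,c_j),\qquad z^{b_j}=(c_j,c_j,b_j),\qquad z^\alpha=(\alpha,\alpha,\alpha)\ \text{ for every other label }\alpha.$$
For a function $h$, we abbreviate $h(z^\alpha)$ to $h(\alpha)$.

**Its crossovers.** Each separator is a single non-leaf node $i$ of $G$, and a crossover there swaps some components of $G-i$. It can be nontrivial only if the two assignments agree at $i$ and differ in at least two components. For regular assignments this is impossible when $i$ is $x_1$, $x_3$ or some $\eta_{s,P}$, because the value at $i$ determines all components but one.

At $x_2$, the only such pairs in $Z$ are $z^{a_j},z^{b_j}$. Their crossover consists of $z^{c_j}$ and the regular assignment $o^j=(a_j,c_j,b_j)\notin Z$. So a weight with support $Z$ is admissible whenever $w(a_j)+w(b_j)\le w(c_j)$ for all $1\le j<k$.

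**The weights.** We build the values as in an addition chain [13], without requiring them to increase. Set $t_0=1$. For $j=1,\dots,k-1$, choose $(p_j,q_j)\in\{0,\dots,j-1\}^2$ so that $t_j=t_{p_j}+t_{q_j}$ differs from $t_0,\dots,t_{j-1}$.

The $i$-th smallest existing value is the sum of at most $i-1$ ordered pairs, because the first summand is smaller and determines the second. Step $j$ therefore offers at least $j^2-\binom j2=j(j+1)/2$ choices. Define
$$w(c_j)=t_j,\qquad w(a_j)=t_{p_j},\qquad w(b_j)=t_{q_j},$$
choose each $w(d_i)$ freely from $\{t_0,\dots,t_{k-1}\}$, and let $w=0$ outside $Z$.

These weights are admissible. They are distinct because the $t_j$ are distinct, and hence non-proportional because $w(c_0)=1$. Their number is at least
$$\frac{(k-1)!\,k!}{2^{k-1}}\,k^{M-3k+2}\ \ge\ 2^{-k}\Big(\frac{k!}{k^k}\Big)^3\frac{k^M}{k!}\ \ge\ (2e^3)^{-k}\,\frac{k^M}{k!}.\tag{12}$$

**Each weight is forced.** Let $g=\Phi w$, so that $g=w$ on $Z$ by Lemmas 2 and 3. Let $h$ be decomposable and vanish on $\mathcal O(w)$.

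*Additions.* By Eq. 9, $g(o^j)=w(a_j)+w(b_j)-w(c_j)=0$. Thus $h(o^j)=0$, and Eq. 9 applied to $h$ gives
$$h(c_j)=h(a_j)+h(b_j).\tag{13}$$

*Copies.* Call a label $\alpha$ *visible at* $s\in\{1,3\}$ if $z^\alpha_s=\alpha$. All labels except the $b_j$ are visible at $1$, and all except the $a_j$ are visible at $3$. We claim that if distinct labels $\alpha,\beta$ are visible at $s$ and $w(\alpha)=w(\beta)$, then $h(\alpha)=h(\beta)$.

Put $P=\{\alpha,\beta\}$, and consider the clique $C=\{\eta_{s,P},\eta'_{s,P}\}$. Apart from $z^\alpha$ and $z^\beta$, a member of $Z$ with $\eta_{s,P}=1$ must be some $z^{a_j}$ or $z^{b_j}$ with $c_j\in P$, and so has smaller weight. Hence $w^C(1,0)=w(\alpha)$, while $w^C(1,1)=0$.

The variable $\eta'_{s,P}$ lies in no other clique and in no separator. Changing it to $1$ in $z^\alpha$ or in $z^\beta$ therefore lowers $g$ from $w(\alpha)$ to $0$, and produces a member of $\mathcal O(w)$. The two changes alter $h$ by the same amount, because only the potential on $C$ is affected. Both end at the value $0$, which proves the claim.

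The claim gives $h(a_j)=h(c_{p_j})$ and $h(b_j)=h(c_{q_j})$. It also gives $h(d_i)=h(c_j)$ whenever $w(d_i)=t_j$. With Eq. 13, induction on $j$ yields $h=h(c_0)\,w$ on $Z$. So $w$ is forced.

**Counting.** For large $M$, use Eq. 11 to choose $k\le J_M$ with $k^M/k!\ge B_M/J_M$. Then $r\ge0$, and Lemma 6 and Eq. 12 give
$$F(M)\ge(2e^3)^{-J_M}B_M/J_M=B_M\,e^{-O(M/\ln M)}.$$
For any of the weights above, the pairwise model $f=\Phi w$ is positive exactly on $Z$. Thus $Z$ is its set of $M$ best assignments. This proves Theorem 2. $\square$

Taking instead $k-1=\lfloor(M-1)/3\rfloor$ and $p_j=q_j=j-1$ gives a forced weight that takes both values $1$ and $2^{k-1}$. This proves the remark on large weights in Section 3.

## C Proof of Theorem 3

**The upper bound.** We first express the terms of Eq. 1 through max-marginals on sides. For separators this is done by Eq. 7. For a clique $C$ and an edge $e$ at $C$, let $A_e$ be the side of $e$ on which $C$ lies. For decomposable $g$,
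$$g^C=g+\sum_{e\text{ at }C}\big(g^{A_e}-g\big).\tag{14}$$
Indeed, write $g=\theta_C+\sum_eg_e$, where $g_e$ collects the potentials beyond $e$. Given $x_C$, the branches are maximized independently, so $g^C=\theta_C+\sum_eg_e^{S_e}$. Also $g^{A_e}-g=g_e^{S_e}-g_e$, and Eq. 14 follows.

If $u=g^+$ and $u(z)>0$, then $u^A(z)=g^A(z)$ for every $A$. By Lemma 3, Eqs. 7 and 14 therefore hold for every admissible weight at each point of its support.

Root $\mathcal T$ at a leaf. Its edges are covered by $\ell-1$ paths from the root. Along each path, the sides toward the root are nested, and so are the opposite sides. All sides are thus covered by $2(\ell-1)$ nested families. Add $\emptyset$ and $V$ to each family.

Fix a nonempty $U\subseteq Z$. For one nested family, consider the distinct nonempty *classes* $\{z\in U:z_A=x_A\}$, with $A$ in the family. Under inclusion they form a rooted tree whose leaves are the singletons of $U$. Select one child at each inner node. If the inner nodes have $m_1,m_2,\dots$ children, the number of selections is
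$$\prod_im_i\le\prod_i2^{m_i-1}=2^{|U|-1}.$$
Following the selected children assigns to each class $D$ a representative $z^D\in D$.

Fix a selection for every family, in one of at most $4^{(\ell-1)|U|}$ ways. Let $K$ be the cone of those $u\in K_U$ with $u(z)\le u(z^D)$ for all classes $D$ of all families and all $z\in D$. Every admissible weight with support $U$ lies in such a cone: select at each node a child containing a maximizer. Discard the cones that contain no weight with support $U$.

We claim that $\Phi$ is linear on each remaining cone $K$. Let $u\in K$ have support $U$. For $z\in U$ and a side $A$, the value $u^A(z)$ is the value of $u$ at a fixed representative. By Eqs. 7 and 14, $u^{S_e}(z)$ and $u^C(z)$ are then fixed linear functions of $u$. At local configurations that occur in no member of $U$, these max-marginals are zero. So $\Phi$ agrees with a fixed linear map on the members of $K$ with support $U$. These are dense in $K$ and $\Phi$ is continuous, which proves the claim.

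Hence the inequalities $I(\mu,u)\le0$ for $u\in K$ follow from those for its extreme rays. These rays consist of admissible weights, and by Lemma 5 there are at most $8^{|U|}$ of them. Theorem 1 now gives
$$N(\mathcal T,Z)\le\sum_{U\subseteq Z}\big(8\cdot4^{\ell-1}\big)^{|U|}=(1+2\cdot4^\ell)^M.$$

**The lower bound.** Take the chain $x_1-x_2-x_3-x_4$, with $x_2\in\{1,\dots,M\}$ and the other variables binary. Let $Z$ consist of the assignments $z^a=(0,a,0,0)$. They differ in one variable only, so all their crossovers are trivial. For each nonempty $W\subseteq\{1,\dots,M\}$, the indicator $w$ of $\{z^a:a\in W\}$ is therefore admissible, and Eq. 1 gives
$$\Phi w(x)=\mathbf 1[x_2\in W]\,(1-x_1-x_3)-(1-x_3)\,x_4.$$
Let $h$ be decomposable and vanish on $\mathcal O(w)$.

- For $a\in W$, we have $(0,a,0,1)\in\mathcal O(w)$. So $h(z^a)=h(0,a,0,0)-h(0,a,0,1)$, which does not depend on $a$.
- For $a\notin W$, the assignments $(1,a,0,0)$, $(0,a,1,0)$ and $(1,a,1,0)$ lie in $\mathcal O(w)$. Eq. 9 at the separator $x_2$ gives $h(z^a)=0$.

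Thus all $2^M-1$ of these weights are forced, and Lemma 6 completes the proof. $\square$
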